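# Noiseless Kernel Ridge Regression Escapes Saturation Exactly When the Frequency Ball Tiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless kernel ridge regression (KRR) is expected to lose minimax optimality once the source smoothness exceeds $s=2$, wherever the samples are placed. The lower bounds behind this expectation identify the threshold only for slowly decaying eigenvalues. We determine the threshold, under optimal design, for periodic kernels whose eigenvalues behave like $\exp(-\|\xi\|^\alpha)$, for every norm, every $\alpha>0$ and every dimension.

The answer is a dichotomy. If the unit ball of the norm tiles $\mathbb R^d$ by translations, KRR attains the minimax $L^2$ exponent exactly up to $s=2^{1+\min(\alpha,1)}$, and we find its optimal exponent for every $s$. If the ball does not tile, the threshold is exactly $s=2$. Thus the periodized Gaussian kernel adapts up to $s=4$ on the circle, but only up to $s=2$ on every higher-dimensional torus. Independent sampling never adapts beyond $s=2$ for these kernels. The main step is a rigidity principle: optimality at a single $s>2$, however close to $2$, forces the design to carry an approximate cubature rule of the largest degree that its size permits.

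**MSC2020 Math Subject Classifications:** 41A25, 41A40, 42B05, 46E22, 52C22

## 1 Introduction

We study the recovery of a function $f^*$ from exact values at $n$ points $X=(x_1,\dots,x_n)$. Given a kernel $k$ with reproducing kernel Hilbert space $\mathcal H$, KRR returns
$$
\hat f_\lambda=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\big(f(x_i)-f^*(x_i)\big)^2+\lambda\|f\|_{\mathcal H}^2 .
$$
The limit $\lambda\to0$ is the minimum-norm interpolant $\hat f_0$. All these estimators belong to $V_X=\operatorname{span}\{k(x_i,\cdot)\}$.

Let $\mathcal H^s$ be the interpolation spaces of $k$, and let $\mu_{(n)}$ be its $n$-th largest eigenvalue. Long, Peng and Wu [1] showed that no estimator has squared $\mathcal H^p$ error below $\mu_{(n+1)}^{s-p}$ on the unit ball of $\mathcal H^s$, and that KRR nearly attains this benchmark for $s\le2$. For $s>2$ they proved the lower bound $\frac12\mu_{(Cn)}^{2-p}$ for every design on the circle or the sphere. They concluded that the constraint $\hat f_\lambda\in V_X$ causes saturation at $s=2$.

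This conclusion needs $\mu_{(Cn)}$ to be comparable to $\mu_{(n)}$. For Gaussian and other analytic kernels, $\mu_{(Cn)}$ is instead a higher power of $\mu_{(n)}$, so the constant $C$ enters the exponent. These kernels are common choices for simulated data, where one can often choose the design as well. We therefore ask:

> *For a rapidly decaying spectrum, can a well-chosen design keep noiseless KRR optimal beyond $s=2$?*

### 1.1 Our Contribution

We consider translation-invariant kernels on $\mathbb T^d$ with eigenvalues $\mu_\xi\approx\exp(-\|\xi\|_K^\alpha)$, where $K$ is the unit ball of an arbitrary norm (Assumption 2.1). We call $K$ the *frequency ball*. Fix $0\le p<2$. The minimax squared error is $\mu_{(n)}^{s-p+o(1)}$ for every $s>p$, and $s_{\rm sat}$ denotes the largest $s$ at which optimally designed KRR attains it.

**A geometric dichotomy.** We prove that
$$
s_{\rm sat}=\begin{cases}p+(2-p)\,2^{\min(\alpha,1)}&\text{if $K$ tiles $\mathbb R^d$ by translations},\\[2pt] 2&\text{otherwise.}\end{cases}\tag{1}
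$$
Beyond $s_{\rm sat}$, every estimator with values in $V_X$ loses a fixed power of $\mu_{(n)}$. This includes all ridge parameters, sample weights and spectral algorithms. For $p=0$, formula (1) gives the following thresholds.

| Kernel | Frequency ball | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|---|
| Periodized Gaussian | Euclidean ball | 4 | 2 | 2 |
| $\exp\big(c\sum_j(\cos2\pi(x_j-y_j)-1)\big)$ | $\ell^1$ ball | 4 | 4 | 2 |
| Product Poisson, $\mu_\xi=e^{-c\Vert\xi\Vert_1}$ | $\ell^1$ ball | 4 | 4 | 2 |
| $\mu_\xi=e^{-c\Vert\xi\Vert_\infty}$ | cube | 4 | 4 | 4 |

**The optimal exponent.** We give an explicit exponent $\Theta(s,p)$ that no design can exceed. It is attained for every $K$ when $s\le2$. For each $s>2$, it is attained if and only if $K$ tiles.

**Random designs.** For $s>2$, i.i.d. samples miss the exponent $\Theta(s,p)$ with overwhelming probability, for every $K$ and every sampling distribution.

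**Technical innovations.** Optimality at $s=2+\varepsilon$ directly controls only the frequencies slightly beyond the first $n$. We extend this control to a ball of twice the radius by composing many short frequency shifts. The operator norm of the composition may be exponentially too large. However, each short shift expands only a small fraction of the directions, and only at a small exponential rate. Its effect on volumes is therefore of second order, and this survives composition.

### 1.2 Related Work

**Superconvergence and saturation.** Improved interpolation rates up to $s=2$ go back to Schaback [2] and are developed in general form in [3]. Wenzel [4] proves sharp inverse and saturation statements for Sobolev kernels, again at $s=2$. The lower bound of [1] uses the Schur product technique of Hinrichs, Krieg, Novak and Vybíral [5]. Formula (1) is consistent with that bound, but shows that the threshold exceeds $2$ for every kernel on the circle satisfying Assumption 2.1.

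**Lattice designs.** Exponential convergence in analytic Korobov spaces is studied in [6], and kernel interpolation on lattices in [7]. The correspondence between trigonometric cubature and lattice packings or tilings is classical; see [8, 9]. Our upper bounds use two standard devices, Fekete points and aliasing on a lattice.

**Sampling and tiling.** Lev and Matolcsi [10] proved Fuglede's conjecture for convex bodies by introducing weak tilings. With Kolountzakis [11], they showed that a convex body that tiles weakly also tiles properly. Huang [12] obtains a tiling obstruction for asymptotically isometric sampling and positive cubature near the dimension bound, and [13] characterizes convex tiles through the redundancy of exponential sampling.

Our Proposition 5.5 is a version of this known obstruction, allowing complex weights of uncontrolled size and a defect of small rank. Our hypothesis on KRR does not directly supply near-isometric sampling or a cubature rule of the required degree. Deriving such a rule from an arbitrarily small gain in smoothness (Proposition 5.4) is the main new step.

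### 1.3 Notations

We write $e_\xi(x)=e^{2\pi\mathrm i\xi\cdot x}$ and $\Pi_S=\operatorname{span}\{e_\xi:\xi\in S\}$. The symbol $|\cdot|$ denotes cardinality or volume when applied to a set, and $[\,\cdot\,]$ denotes entrywise rounding to a nearest integer. For matrices, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms. Asymptotic notation refers to $n\to\infty$ with all other parameters fixed.

## 2 Preliminaries

**Kernel and interpolation spaces.** On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with the uniform measure, let
$$
k(x,y)=\sum_{\xi\in\mathbb Z^d}\mu_\xi e_\xi(y-x),\qquad 0<\mu_\xi=\mu_{-\xi}\le1 .
$$
The bound by $1$ is a normalization. For $f=\sum f_\xi e_\xi$, put $\|f\|_{\mathcal H^s}^2=\sum\mu_\xi^{-s}|f_\xi|^2$. Then $\mathcal H^0=L^2$ and $\mathcal H^1=\mathcal H$.

**Assumption 2.1.** There are a norm $\|\cdot\|_K$ with unit ball $K$, a number $\alpha>0$ and a nondecreasing function $\varphi:(0,\infty)\to(0,\infty)$ such that
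$$
\lim_{r\to\infty}\frac{\varphi(tr)}{\varphi(r)}=t^\alpha\quad(t>0),\qquad \lim_{\xi\to\infty}\frac{\log(1/\mu_\xi)}{\varphi(\|\xi\|_K)}=1 .
$$

The model case is $\varphi(r)=cr^\alpha$. The second kernel in the table has $\mu_\xi=\prod_je^{-c}I_{\xi_j}(c)$, where $I_m$ is the modified Bessel function. Hence $\log(1/\mu_\xi)\sim\|\xi\|_1\log\|\xi\|_1$, and $\alpha=1$.

Throughout, Assumption 2.1 holds, $0\le p<2$ and $s>p$.

**Scaling.** Define
$$
R=(n/|K|)^{1/d},\qquad M=\varphi(R),\qquad \langle\xi\rangle=\|\xi\|_K/R,\qquad B_b=\{\xi\in\mathbb Z^d:\langle\xi\rangle\le b\}.
$$
Then $|B_b|=(b^d+o(1))n$. Iterating the first limit with $t=2$ gives $\varphi(r)\ge r^{\alpha/2}$ for large $r$. Therefore $\log n=o(M)$, and $\sum_\xi\mu_\xi^\gamma<\infty$ for every $\gamma>0$.

Monotone functions that converge pointwise to a continuous limit converge locally uniformly. So, for each fixed $b$ and uniformly in $\xi$,
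$$
\mu_\xi=e^{-M(\langle\xi\rangle^\alpha+o(1))}\quad(\xi\in B_b),\qquad \mu_\xi\le e^{-M(b^\alpha-o(1))}\quad(\xi\notin B_b).\tag{2}
$$
In particular, both $\mu_{(n)}$ and $\mu_{(n+1)}$ equal $e^{-(1+o(1))M}$.

**Two error measures.** For a design $X\in(\mathbb T^d)^n$, with repetitions allowed, let
$$
\mathcal E_{s,p}(X)=\sup_{\|f^*\|_{\mathcal H^s}\le1}\|\hat f_0-f^*\|_{\mathcal H^p}^2,\qquad 
\mathcal A_{s,p}(X)=\sup_{\|f^*\|_{\mathcal H^s}\le1}\ \inf_{g\in V_X}\|g-f^*\|_{\mathcal H^p}^2 .
$$
We prove upper bounds for $\mathcal E_{s,p}$ and lower bounds for $\mathcal A_{s,p}\le\mathcal E_{s,p}$. Both are squared norms of linear operators between Hilbert spaces. They are unchanged by complexification, so we work with complex functions.

**Tilings.** We use the following published result.

**Theorem 2.2** ([11, Theorem 1.4] and the Venkov–McMullen theorem [14]). *Let $K\subset\mathbb R^d$ be a convex body. If $\mathbf 1_K*\nu=\mathbf 1_{\mathbb R^d\setminus K}$ almost everywhere for some positive, locally finite measure $\nu$, then $K$ tiles $\mathbb R^d$ by translations. If $K$ tiles by translations, then it is a polytope with centrally symmetric facets, and it tiles along a lattice.*

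In particular, the Euclidean ball tiles only for $d=1$, and the $\ell^1$ ball only for $d\le2$.

## 3 The Dual Weights

Fix a design $X$. For a row vector $w\in\mathbb C^n$, put
$$
\hat w(\eta)=\sum_iw_i\overline{e_\eta(x_i)},\qquad k_w=\sum_iw_ik(x_i,\cdot)=\sum_\eta\mu_\eta\hat w(\eta)e_\eta .
$$
For finite $S\subset\mathbb Z^d$ and $\zeta\in\mathbb Z^d$, define
$$
E_S=\big(\overline{e_\eta(x_i)}\big)_{i\le n,\ \eta\in S},\qquad D_\zeta=\operatorname{diag}(e_\zeta(x_i)),
$$
$$
T_S(w)=E_S^*\operatorname{diag}(w)E_S=\big(\hat w(\eta-\xi)\big)_{\xi,\eta\in S}.
$$
Thus $wE_S=\hat w|_S$ and $\widehat{wD_\zeta}(\eta)=\hat w(\eta-\zeta)$. We abbreviate $T(w)=T_{B_1}(w)$. The identity $T(w)=I$ says that $w$ is an exact cubature rule on $\Pi_{B_1-B_1}$.

A good design has weights that are nearly biorthogonal to the Fourier modes. To quantify this, set
$$
\Phi_t(a,b)=(s-2)(ta)^\alpha+(2-p)\big(b+(1-t)a\big)^\alpha .
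$$

**Lemma 3.1.** *Let $s\ge2$ and $t\in[0,1]$. For every design there are vectors $w_\xi\in\mathbb C^n$, $\xi\in B_2$, such that*
$$
|\hat w_\xi(\eta)-\delta_{\xi\eta}|^2\le\mathcal A_{s,p}(X)\,e^{M(\Phi_t(\langle\xi\rangle,\langle\eta\rangle)+o(1))},
$$
*uniformly in $X$ and in $\xi,\eta\in B_2$.*

*Proof.* Let $\xi'=[t\xi]$, and let $k_v$ be the best $\mathcal H^p$ approximation of $\mu_{\xi'}e_{\xi'}$ from $V_X$. Then
$$
\sum_\theta\mu_\theta^{2-p}|\hat v(\theta)-\delta_{\xi'\theta}|^2\le\mu_{\xi'}^{2-s}\mathcal A_{s,p}(X).
$$
Set $w_\xi=vD_{\xi-\xi'}$ and keep only the term $\theta=\eta-\xi+\xi'$. We have $\langle\xi'\rangle\le t\langle\xi\rangle+o(1)$ and $\langle\theta\rangle\le\langle\eta\rangle+(1-t)\langle\xi\rangle+o(1)$. The claim follows from (2). ∎

## 4 Main Results

Define
$$
\Theta(s,p)=\min_{0\le t\le1}\big\{(s-2)t^\alpha+(2-p)(2-t)^\alpha\big\},\qquad s^\star=p+(2-p)2^{\min(\alpha,1)} .
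$$
The function being minimized is decreasing when $s\le2$. When $s>2$, it is concave for $\alpha\le1$ and convex for $\alpha\ge1$. Hence
$$
\Theta(s,p)=\begin{cases}s-p,&s\le s^\star,\\ 2^\alpha(2-p),&s>s^\star,\ \alpha\le1,\\ 2^\alpha\Big((s-2)^{-\frac1{\alpha-1}}+(2-p)^{-\frac1{\alpha-1}}\Big)^{1-\alpha},&s>s^\star,\ \alpha>1,\end{cases}\tag{3}
$$
and $\Theta(s,p)<s-p$ whenever $s>s^\star$.

### 4.1 Lower Bounds

**Theorem 4.1.** *For every $K$, we have $\inf_X\mathcal A_{s,p}(X)\ge\mu_{(n)}^{\Theta(s,p)+o(1)}$.*

*Proof.* Suppose $s\le2$. The span of the first $n+1$ eigenfunctions contains a nonzero function that is $\mathcal H^p$-orthogonal to $V_X$. This gives $\mathcal A_{s,p}(X)\ge\mu_{(n+1)}^{s-p}$.

Suppose $s>2$, and fix $b\in(1,2)$. The matrix $(\hat w_\xi(\eta))_{\xi,\eta\in B_b}$ of Lemma 3.1 has rank at most $n$, so it is singular for large $n$. One of its entries therefore differs from $\delta_{\xi\eta}$ by at least $1/|B_b|$. It follows that $\mathcal A_{s,p}(X)\ge e^{-M(\Phi_t(b,b)+o(1))}$. Let $b\downarrow1$ and minimize over $t$. ∎

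### 4.2 Upper Bounds

Let $\Delta\in(0,1]$ be the largest density of a lattice packing of $K$. By Theorem 2.2, $\Delta=1$ when $K$ tiles.

**Theorem 4.2.** *There are two sequences of designs, independent of $s$ and $p$, with the following properties.*

1. *On the first, $\mathcal E_{s,p}(X_n)\le\mu_{(n)}^{s-p-o(1)}$ for $s\le2$. Trigonometric interpolation on the same designs attains this bound for every $s>p$.*
2. *On the second, which consists of lattices, $\mathcal E_{s,p}(X_n)\le\mu_{(n)}^{\Delta^{\alpha/d}\Theta(s,p)-o(1)}$ for $s\ge2$.*

The proof is in Appendix B.1. Together with the lower bound of [1, Section 4.1], part 1 shows that the minimax error is $\mu_{(n)}^{s-p+o(1)}$ for all $s>p$. The upper bounds of [1] do not give this exponent, because they lose a factor $\log n$ in the eigenvalue index.

When $K$ tiles, Theorems 4.1 and 4.2 match for every $s$. For example, the Gaussian kernel on the circle has optimal squared $L^2$ exponent $s$ for $s\le4$ and $8-16/s$ for $s\ge4$.

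## 5 The Saturation Effects

### 5.1 Optimal Designs

**Theorem 5.1.** *Suppose $K$ does not tile $\mathbb R^d$ by translations, and let $s>2$. There is $\varepsilon>0$ such that, for all large $n$,*
$$
\inf_X\mathcal A_{s,p}(X)\ge\mu_{(n)}^{\Theta(s,p)-\varepsilon}.
$$

Combining this with (3) and Theorems 4.1 and 4.2 answers our question.

**Corollary 5.2.** *Let $s_{\rm sat}$ be given by (1). If $p<s\le s_{\rm sat}$, then $\inf_X\mathcal E_{s,p}(X)=\mu_{(n)}^{s-p+o(1)}$. If $s>s_{\rm sat}$, then $\inf_X\mathcal A_{s,p}(X)\ge\mu_{(n)}^{s-p-\varepsilon}$ for some $\varepsilon>0$ and all large $n$.*

**Remark.** Loss of optimality does not mean that the rate stops improving. The Minkowski–Hlawka theorem [15] gives $\Delta\ge2^{1-d}$. As $s\to\infty$, the exponent in Theorem 4.2(2) therefore tends to at least $2^{\alpha/d}(2-p)$. So for every $K$, sufficiently smooth targets can be learned with a strictly better exponent than the value $2-p$ attained at $s=2$.

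### 5.2 Random Designs

**Theorem 5.3.** *Let $K$ be arbitrary and $s>2$. There are $\varepsilon,c>0$ such that, for all large $n$ and every probability measure $\pi$ on $\mathbb T^d$, a design $X\sim\pi^{\otimes n}$ satisfies*
$$
\mathcal A_{s,p}(X)\ge\mu_{(n)}^{\Theta(s,p)-\varepsilon}
$$
*with probability at least $1-e^{-cn}$.*

In particular, the weighted sampling of [1] cannot reproduce the gain of a lattice.

### 5.3 The Rigidity of Extremal Designs

Call a sequence of designs, indexed by infinitely many $n$, *extremal* if $\mathcal A_{s,p}(X_n)\le\mu_{(n)}^{\Theta(s,p)-o(1)}$. Call a sequence of matrices with $O(n)$ rows and columns *negligible* if, for every $\varepsilon>0$, only $o(n)$ singular values exceed $\varepsilon$.

Let $C_K=\max_{\xi\in K}\|\xi\|_1$ and $m=\lceil6C_KR\rceil$. Partition $\mathbb T^d$ into $m^d\asymp n$ cubes of side $1/m$, which we call *cells*. Theorems 5.1 and 5.3 follow from two propositions, proved in Appendix C.

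**Proposition 5.4.** *If $s>2$ and $(X_n)$ is extremal, there are weights $w$ on $X_n$ such that $T(w)-I$ is negligible.*

**Proposition 5.5.** *Suppose $T(w)-I$ is negligible for some complex weights on a sequence of designs $(X_n)$. Then $K$ tiles $\mathbb R^d$ by translations, and $X_n$ meets $n-o(n)$ distinct cells.*

An idealized picture explains the first proposition. Suppose that $\hat w_\xi(\eta)=\delta_{\xi\eta}$ exactly on $B_1$, and that this determines $w_\xi$. When $s>2$ and $\xi$ is interior, the identity extends slightly beyond $B_1$. Uniqueness then gives $w_{\xi+\zeta}=w_\xi D_\zeta$ for short $\zeta$. Chaining gives $w_\xi=w_0D_\xi$, which means $T(w_0)=I$. Neither exactness nor uniqueness is actually available, and the proof replaces them by volume and rank estimates.

## 6 Conclusion and Discussion

For periodic kernels with rapidly decaying spectra, the representer theorem permits optimal learning beyond $s=2$ exactly when the frequency ball tiles. Given $\alpha$ and $p$, no threshold between the two values in (1) occurs.

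The gap $\varepsilon$ in Theorem 5.1 comes from a compactness argument and is not explicit. For non-tiling $K$ and $s>2$, we show that the best exponent is at least $\max\{2-p,\Delta^{\alpha/d}\Theta\}$ and strictly less than $\Theta$, but we do not determine it. Dot-product kernels on higher-dimensional spheres also remain open, since our argument uses the group of frequency shifts.

# Appendix

## A Mathematical Preliminaries

### A.1 Singular Values

Negligible sequences are called zero-distributed in Toeplitz theory [16]. By the singular value decomposition, a sequence is negligible exactly when it is the sum of one of rank $o(n)$ and one of norm $o(1)$. We use the following consequences.

- Negligibility is preserved by sums, adjoints, submatrices, multiplication by matrices of bounded norm, and concatenation of a fixed number of blocks.
- $A$ is negligible if and only if $A^*A$ is. If $0\preceq A\preceq A'$ and $A'$ is negligible, so is $A$.
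- If $\|A\|_{\rm HS}^2=o(n)$, then $A$ is negligible. The converse holds when $\|A\|=O(1)$.

For a matrix with singular values $\sigma_i$, let $\ell(A)=\sum_i\log\max(1,\sigma_i)$. Since $e^{\ell(A)}=\max_{r\ge0}\|\wedge^rA\|$, we have
$$
\ell(AA')\le\ell(A)+\ell(A').\tag{4}
$$
Moreover, $\ell$ does not increase on passing to a submatrix.

### A.2 Trigonometric Polynomials on Cells

Let $\mathcal D_b=\sum_{\eta\in B_b}e_\eta$, a real function. If $x,y$ lie in the same cell and $\eta\in B_1$, then $|\eta\cdot(x-y)|\le1/6$. For such $x,y$,
$$
\mathcal D_b(x-y)\ge|B_b|/2\qquad(0<b\le1).\tag{5}
$$

For each fixed $b$ we also have the Plancherel–Pólya inequality
$$
\sum_{\text{cells }Q}\ \sup_Q|f|^2\le C_b\,n\|f\|_{L^2}^2\qquad(f\in\Pi_{B_b}).\tag{6}
$$
To prove it, sum the Sobolev inequality $\sup_Q|f|^2\lesssim m^d\sum_{|\beta|\le d}m^{-2|\beta|}\int_Q|\partial^\beta f|^2$ over the cells and apply Parseval's identity.

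Finally, if $f=\sum_{\eta\in B_b}z_\eta\overline{e_\eta}$, then $z^*T_{B_b}(w)z=\sum_iw_i|f(x_i)|^2$. By (6),
$$
w\ge0\text{ with mass }O(1/n)\text{ in every cell}\quad\Longrightarrow\quad\|T_{B_b}(w)\|=O(1).\tag{7}
$$

## B Proofs of Main Theorems

### B.1 Proof of Theorem 4.2

Write $\mathcal I$ for kernel interpolation on $X$. It is a linear projection onto $V_X$.

**Part 1: Fekete points.** Let $\kappa=\mu_{(n)}$, so that $n=\kappa^{-o(1)}$. Let $S$ consist of $n$ frequencies with the largest eigenvalues, and choose $X$ to maximize $|\det E_S|$. By Cramer's rule, the Lagrange functions of $X$ in $\Pi_S$ are bounded by $1$. Parseval's identity then gives $\|E_S^{-1}\|\le\sqrt n$. Also, the interpolation operator $\mathcal P$ onto $\Pi_S$ satisfies
$$
\|\mathcal Pr\|_{\mathcal H^q}\le n\kappa^{-q/2}\|r\|_\infty\qquad(q\ge0).
$$

Let $\|f\|_{\mathcal H^s}\le1$. All estimates below are uniform in $f$. Call $r$ *small* if $\|r\|_{\mathcal H^q}\le\kappa^{(s-q)/2-o(1)}$ for every fixed $q\in[0,\min(s,2))$. Since $\|r\|_\infty\le(\sum_\xi\mu_\xi^q)^{1/2}\|r\|_{\mathcal H^q}$ for every $q>0$, a small $r$ satisfies $\|r\|_\infty\le\kappa^{s/2-o(1)}$. Hence $\mathcal Pr$ is small too.

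Let $g^\perp$ denote the part of the Fourier series of $g$ outside $S$. The function $f^\perp$ is small, and so is $f-\mathcal Pf=f^\perp-\mathcal Pf^\perp$. This proves the claim about trigonometric interpolation.

Now let $s\le2$. For $0\le q<2$,
$$
\|k_v^\perp\|_{\mathcal H^q}^2\le n\|v\|_2^2\sum_{\eta\notin S}\mu_\eta^{2-q}\le\|v\|_2^2\,\kappa^{2-q-o(1)} .
$$
Thus $k_v^\perp$ is small whenever $\|v\|_2\le\kappa^{s/2-1-o(1)}$.

Choose $w$ with $\mu_\xi\hat w(\xi)=f_\xi$ on $S$. Because $s\le2$, we have $\|w\|_2\le\sqrt n\,\kappa^{s/2-1}$. So $r=f-k_w=f^\perp-k_w^\perp$ is small.

Write $\mathcal Ir=k_v$. The kernel matrix dominates $\kappa E_SE_S^*\succeq(\kappa/n)I$, so $\|v\|_2\le n^{3/2}\kappa^{-1}\|r\|_\infty$. Hence $k_v^\perp$ is small, and so is $k_v-k_v^\perp=\mathcal P(r-k_v^\perp)$. Therefore $f-\mathcal If=r-k_v$ is small. Take $q=p$.

**Part 2: lattices.** Let $\tau=\Delta^{1/d}$, and let $P$ generate a densest packing lattice. Then $|\det P|=|K|/\Delta$, and $\|Pz\|_K\ge2$ for nonzero $z\in\mathbb Z^d$. Put
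$$
\Gamma=\big[\tau(R-\sqrt R)P\big]\mathbb Z^d\subset\mathbb Z^d .
$$
Its index is $n(1-R^{-1/2})^d(1+O(1/R))$, which is at most $n$ for large $n$. Every nonzero $\gamma\in\Gamma$ satisfies $\langle\gamma\rangle\ge2\tau-o(1)$. Let $X=\Gamma^*/\mathbb Z^d$, where $\Gamma^*$ is the dual lattice, and repeat points if necessary to obtain $n$ of them.

For a coset $\Xi$ of $\Gamma$, the function
$$
g=\sum_{\eta\in\Xi}\mu_\eta e_\eta\Big/\sum_{\eta\in\Xi}\mu_\eta
$$
belongs to $V_X$ by orthogonality of characters. It agrees on $X$ with every $e_\eta$, $\eta\in\Xi$. Hence $\mathcal Ie_\eta=g$ for these $\eta$, and the error operator is block diagonal over the cosets.

Let $\xi,\xi'\in\Xi$ carry the two largest eigenvalues $\mu_\xi\ge\mu_{\xi'}$ of the coset. Fix a small $\epsilon>0$. For $\beta\ge\epsilon$ we have $\sum_{\Xi\setminus\{\xi\}}\mu_\eta^\beta\le C_\epsilon\mu_{\xi'}^{\beta-\epsilon}$. Therefore
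$$
\|e_\xi-g\|_{\mathcal H^p}^2\le\mu_\xi^{-p-2}\Big(\sum_{\Xi\setminus\{\xi\}}\mu_\eta\Big)^2+\mu_\xi^{-2}\sum_{\Xi\setminus\{\xi\}}\mu_\eta^{2-p}\lesssim\mu_\xi^{-2}\mu_{\xi'}^{2-p-2\epsilon}.
$$
In particular, $\|g\|_{\mathcal H^p}^2\lesssim\mu_{\xi'}^{-p-2\epsilon}$. The squared norm of the block is at most
$$
\sum_{\eta\in\Xi}\mu_\eta^s\|e_\eta-g\|_{\mathcal H^p}^2\lesssim\mu_\xi^{s-2}\mu_{\xi'}^{2-p-2\epsilon}+\mu_{\xi'}^{s-p-3\epsilon}\lesssim\mu_\xi^{s-2}\mu_{\xi'}^{2-p-3\epsilon}.
$$

Write $\mu_\xi=e^{-Mu^\alpha}$ and $\mu_{\xi'}=e^{-Mv^\alpha}$, with $0\le u\le v$. Since $\xi-\xi'\in\Gamma\setminus\{0\}$, (2) gives $u+v\ge2\tau-o(1)$, uniformly over the cosets. Taking $t=2u/(u+v)$ in the definition of $\Theta$ yields
$$
(s-2)u^\alpha+(2-p-3\epsilon)v^\alpha\ge\Big(1-\frac{3\epsilon}{2-p}\Big)\Big(\frac{u+v}2\Big)^\alpha\Theta(s,p).
$$
Let $n\to\infty$ and then $\epsilon\downarrow0$. ∎

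### B.2 Proof of Theorem 5.1

If no such $\varepsilon$ exists, there is an extremal sequence. Propositions 5.4 and 5.5 then show that $K$ tiles, a contradiction. ∎

### B.3 Proof of Theorem 5.3

Let $q(X)$ be the number of cells that $X$ meets, and let $\omega=\lim m^d/n\in(0,\infty)$. Define $\delta>0$ by $\omega(1-e^{-1/\omega})=1-3\delta$. By concavity, for every $\pi$ and all large $n$,
$$
\mathbb E\,q(X)=\sum_{\text{cells }Q}\big(1-(1-\pi(Q))^n\big)\le m^d\big(1-(1-m^{-d})^n\big)\le(1-2\delta)n .
$$
Moving one point changes $q$ by at most $1$. McDiarmid's inequality gives $q(X)\le(1-\delta)n$ with probability at least $1-e^{-2\delta^2n}$.

By Propositions 5.4 and 5.5, no sequence of designs with $q(X_n)\le(1-\delta)n$ is extremal. So there is $\varepsilon>0$ such that, for large $n$, all such designs satisfy $\mathcal A_{s,p}(X)\ge\mu_{(n)}^{\Theta(s,p)-\varepsilon}$. ∎

## C Proofs of the Rigidity Propositions

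### C.1 Proof of Proposition 5.4

Let $t$ attain the minimum defining $\Theta$, and put $\Psi=\frac12(\Phi_t-\Theta)$. By Lemma 3.1 and extremality,
$$
|\hat w_\xi(\eta)-\delta_{\xi\eta}|\le e^{M(\Psi(\langle\xi\rangle,\langle\eta\rangle)+o(1))}\qquad(\xi,\eta\in B_2).\tag{8}
$$
The function $\Psi$ is continuous, and $\Psi(1,1)=0$. Because $s>2$, it is *strictly* increasing in each variable. (For $s=2$ it would not depend on the first variable.)

We show that $T(w_0)-I$ is negligible. All matrices below have size $O(n)=e^{o(M)}$, so entrywise bounds from (8) are also bounds on operator norms.

**Step 1: shift matrices.** For fixed $b<1$, (8) shows that $(\hat w_\xi(\eta))_{\xi,\eta\in B_b}$ is within $o(1)$ of the identity. Choose $b_n\uparrow1$ so slowly that this matrix is within $1/2$ of the identity for $S=B_{b_n}$. Then $|S|=n-o(n)$.

Let $F$ be the matrix with rows $w_\xi$, $\xi\in S$, and put
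$$
Z_\zeta=FD_\zeta E_S=\big(\hat w_\xi(\eta-\zeta)\big)_{\xi,\eta\in S}.
$$
Then $\|Z_0^{-1}\|\le2$. The matrix $E_SZ_0^{-1}F$ is idempotent of rank $|S|$, so
$$
\operatorname{rank}(I_n-E_SZ_0^{-1}F)=o(n).\tag{9}
$$

**Step 2: a chain of short shifts.** Fix $a\in(0,1)$. Choose $\rho>0$ so small that
$$
a+2\rho<1\qquad\text{and}\qquad c:=-\tfrac14\Psi(a+2\rho,1+\rho)>0 .
$$
Let $Q=Q_n\subset B_a$ be nonempty, with $\langle\cdot\rangle$-diameter at most $\rho$. We claim that the $Q\times S$ submatrix of $T(w_0)-I$ is negligible.

Let $L\ge1/\rho$ be a fixed integer, large enough that $\psi_L:=\Psi(1,1+1/L)\le c$. Note that $\psi_L\downarrow0$ as $L\to\infty$, while $c$ does not depend on $L$. Pick $\xi_*\in Q$ and set
$$
Q'=Q-\xi_*\subset B_\rho,\qquad\xi_j=[j\xi_*/L]\quad(0\le j\le L),\qquad\zeta_j=\xi_j-\xi_{j-1}.
$$
For large $n$, we have $\langle\zeta_j\rangle\le1/L$ and $Q'+\xi_j\subset B_{a+2\rho}\subset S$. Define matrices indexed by $(\beta,\eta)\in Q'\times S$:
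$$
A_j=\big(\hat w_0(\eta-\beta-\xi_j)\big),\qquad J_j=\big(\delta_{\beta+\xi_j,\eta}\big).
$$
The submatrix in the claim is $A_L-J_L$, which does not depend on $L$.

Put $Y_j=Z_0^{-1}Z_{\zeta_j}$. If $F'$ has rows $w_0D_\beta$, $\beta\in Q'$, then $A_j=F'D_{\xi_j}E_S$. By (9),
$$
A_j-A_{j-1}Y_j=F'D_{\xi_{j-1}}(I_n-E_SZ_0^{-1}F)D_{\zeta_j}E_S
$$
has rank $o(n)$. Consequently, $A_L-J_L$ differs by a matrix of rank $o(n)$ from
$$
\Omega:=A_0Y_1\cdots Y_L-J_L=\sum_{j=0}^L\Omega_jY_{j+1}\cdots Y_L,\tag{10}
$$
where $\Omega_0=A_0-J_0$ and $\Omega_j=J_{j-1}Y_j-J_j$ for $j\ge1$.

**Step 3: estimates for one shift.** Applying (8) to the entries of $Z_{\zeta_j}$ gives
$$
\|Y_j\|\le e^{(\psi_L+o(1))M}.\tag{11}
$$
If $\eta\in B_{1-1/L}$, then $\eta-\zeta_j\in B_1$. The columns of $Y_j$ indexed by these $\eta$ therefore form a matrix of norm at most $e^{o(M)}$. The number of remaining columns is at most $|B_1\setminus B_{1-1/L}|\le(d/L+o(1))n$.

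Each entry of the three matrices
$$
\Omega_0,\qquad J_{j-1}Z_{\zeta_j}-J_j,\qquad J_{j-1}(Z_0-I)
$$
has the form $\hat w_\xi(\theta)-\delta_{\xi\theta}$, with $\xi\in B_{a+2\rho}$ and $\theta\in B_{1+\rho}$. By (8), their norms are at most $e^{-3cM}$ for large $n$. Since
$$
\Omega_j=(J_{j-1}Z_{\zeta_j}-J_j)-J_{j-1}(Z_0-I)Y_j\qquad(j\ge1),
$$
(11) and $\psi_L\le c$ give $\|\Omega_j\|\le e^{-cM}$ for all $0\le j\le L$ and large $n$.

**Step 4: volume growth.** Put $Y_0=I$ and
$$
H_j=\begin{pmatrix}I&e^{cM}\Omega_j\\0&Y_j\end{pmatrix}\qquad(0\le j\le L).
$$
By (10), the upper right block of $H_0H_1\cdots H_L$ is $e^{cM}\Omega$.

By Step 3, every singular value of $H_j$ is at most $e^{(\psi_L+o(1))M}$, and all but $(d/L+o(1))n$ of them are at most $e^{o(M)}$. Hence
$$
\ell(H_j)\le\Big(\frac{d\,\psi_L}{L}+o(1)\Big)nM\qquad(1\le j\le L).
$$
Also $\ell(H_0)=O(n)$. Inequality (4) now yields
$$
\ell(e^{cM}\Omega)\le(d\,\psi_L+o(1))\,nM .
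$$

Each singular value of $\Omega$ above $e^{-cM/2}$ contributes at least $cM/2$ to the left side. So, for every $\varepsilon>0$,
$$
\limsup_n\frac1n\,\big|\{i:\sigma_i(A_L-J_L)>\varepsilon\}\big|\le\frac{2d\,\psi_L}{c}.
$$
The left side does not depend on $L$. Letting $L\to\infty$ proves the claim.

**Step 5: conclusion.** The set $B_a$ can be partitioned into sets of diameter at most $\rho$ whose number is bounded in $n$. Thus the $B_a\times S$ submatrix of $T(w_0)-I$ is negligible. It omits $(1-a^d+o(1))n$ rows and $o(n)$ columns, and restoring them is a perturbation of rank at most $(1-a^d+o(1))n$. Letting $a\uparrow1$ completes the proof. ∎

### C.2 Proof of Proposition 5.5

Put $N=|B_1|=n+o(n)$. We first modify $w$ so that (7) applies, while keeping $T(w)-I$ negligible.

**Step 1: positivity.** Since $T(\bar w)=T(w)^*$, we may replace $w$ by its real part. The Hermitian matrix $T(w)$ then has $n-o(n)$ positive eigenvalues. Their number cannot exceed the number of positive entries of $w$. So only $o(n)$ entries are negative, and setting them to zero changes $T(w)$ by rank $o(n)$. We may thus assume $w\ge0$.

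**Step 2: few cells are heavy.** Call a cell *heavy* if its $w$-mass exceeds $16/N$, and let $h$ be the number of heavy cells. Scale $w$ down to mass exactly $16/N$ on each heavy cell, and set it to zero elsewhere. Call the result $v$. By (5),
$$
\operatorname{tr}T(v)=16h,\qquad\operatorname{tr}T(v)^2=\sum_{i,j}v_iv_j\,\mathcal D_1(x_i-x_j)^2\ge64h .
$$
Since $0\preceq T(v)\preceq T(w)$, only $o(n)$ eigenvalues of $T(v)$ exceed $2$. By (7), all its eigenvalues are bounded. Hence $\operatorname{tr}T(v)^2\le32h+o(n)$, and so $h=o(n)$.

**Step 3: removing the heavy cells.** Let $u$ be the restriction of $w$ to the heavy cells. These cells may contain many points with very large weights, so a rank count does not suffice. Choose one point $y_l$ in each heavy cell, and set
$$
g(x)=\frac4{|B_{1/4}|^2}\sum_{l=1}^h\mathcal D_{1/4}(x-y_l)^2\in\Pi_{B_{1/2}} .
$$
By (5), $g\ge1$ on the heavy cells. Applying (6) to $y\mapsto\mathcal D_{1/4}(x-y)$ gives $\|g\|_\infty=O(1)$. Also $\int g=4h/|B_{1/4}|=o(1)$. Therefore $\int g^2=o(1)$.

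Let $P_g$ be the matrix of multiplication by $g$, from $\Pi_{B_{1/2}}$ to $\Pi_{B_1}$, in the bases $(\overline{e_\eta})$. Then
$$
\|P_g\|_{\rm HS}^2=|B_{1/2}|\int g^2=o(n),\qquad T_{B_{1/2}}(u)\preceq P_g^*\,T(w)\,P_g .
$$
The matrix $T(w)^{1/2}$ is the sum of a matrix of bounded norm and one of rank $o(n)$. So $T(w)^{1/2}P_g$ is negligible, and hence so is $\operatorname{diag}(u)^{1/2}E_{B_{1/2}}$.

Translating the frequency set by $\zeta$ multiplies the latter matrix on the left by the unitary matrix $D_{-\zeta}$. Boundedly many integer translates of $B_{1/2}$ cover $B_1$. Thus $\operatorname{diag}(u)^{1/2}E_{B_1}$ is negligible, and so is $T(u)$.

We replace $w$ by $w-u$. Now (7) applies, and
$$
\|T(w)-I\|_{\rm HS}^2=o(n),\qquad\hat w(0)=N^{-1}\operatorname{tr}T(w)\to1 .
$$

**Step 4: the points are nearly orthogonal.** Let $U_b=\operatorname{diag}(w)^{1/2}E_{B_b}$, which has bounded norm for fixed $b$ by (7). The $n\times n$ matrix
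$$
G=U_1U_1^*=\big(\sqrt{w_iw_j}\,\mathcal D_1(x_i-x_j)\big)_{i,j}
$$
has the same nonzero eigenvalues as $T(w)=U_1^*U_1$. Since $|N-n|=o(n)$,
$$
\|G-I_n\|_{\rm HS}^2=o(n).\tag{12}
$$

If $i\ne j$ and $x_i,x_j$ share a cell, then $G_{ij}\ge\frac12\sqrt{G_{ii}G_{jj}}$ by (5). Either one of these diagonal entries is at most $1/2$, or $G_{ij}\ge1/4$. In both cases the corresponding $2\times2$ block contributes at least $1/16$ to (12). A design that meets $q$ cells contains at least $(n-q)/2$ disjoint such pairs. Therefore $q=n-o(n)$, which is the second assertion.

**Step 5: a weak tiling.** We construct a discrete analogue of the diffraction measure used by Lev and Matolcsi [10]. Put
$$
\chi(\eta)=\sum_{\xi\in B_1}|\hat w(\eta-\xi)|^2 .
$$
The diagonal entries of $U_b^*(G-I_n)U_b$ are $\chi(\eta)-\hat w(0)$, $\eta\in B_b$. By (12) and $\hat w(0)\to1$,
$$
\sum_{\eta\in B_b}|\chi(\eta)-1|^2=o(n)\qquad\text{for every fixed }b.\tag{13}
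$$

Define positive measures on $\mathbb R^d$ by
$$
\gamma_n=\sum_{\eta\in\mathbb Z^d}|\hat w(\eta)|^2\delta_{\eta/R},\qquad\vartheta_n=R^{-d}\sum_{\xi\in B_1}\delta_{\xi/R}.
$$
The measures $\vartheta_n$ are supported in $K$ and converge weakly to $\mathbf 1_K\,dx$. By (13) and the Cauchy–Schwarz inequality,
$$
\vartheta_n*\gamma_n=R^{-d}\sum_\eta\chi(\eta)\,\delta_{\eta/R}
$$
converges vaguely to Lebesgue measure.

Since $\vartheta_n(K)\gamma_n(bK)\le(\vartheta_n*\gamma_n)((b+1)K)$, the measures $\gamma_n$ are uniformly bounded on each compact set. A subsequence converges vaguely to a positive, locally finite measure $\gamma$. From $\gamma_n\ge\hat w(0)^2\delta_0$ we get $\gamma\ge\delta_0$.

For $\phi\in C_c(\mathbb R^d)$, the functions $y\mapsto\int\phi(x+y)\,d\vartheta_n(x)$ have a common compact support and converge uniformly. We may therefore pass to the limit in the convolution, which gives $\mathbf 1_K*\gamma=1$ almost everywhere. The positive measure $\nu=\gamma-\delta_0$ satisfies $\mathbf 1_K*\nu=\mathbf 1_{\mathbb R^d\setminus K}$ almost everywhere. By Theorem 2.2, $K$ tiles $\mathbb R^d$ by translations. ∎
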